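# Selecting a Single Cell for an Edge Flow is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flows on the edges of a graph can often be summarized by a few circulation patterns. One way to find such patterns is to attach a small number of polygonal cells to the graph so that the harmonic part of the flows becomes small. Hoppe and Schaub proved that selecting these cells is NP-hard. Their reduction from 1-in-3-SAT involves many cells and flows, and it requires estimates of how the cells interact in a least-squares projection. We give a short proof of the same theorem by a reduction from Hamiltonian Cycle. The reduction replaces each edge by a directed 4-cycle carrying unit flow, and its analysis consists of counting edges. It also shows that the problem is hard with one cell and one flow, even on planar bipartite graphs of bounded degree.

## 1 Introduction

Measurements of traffic, payments, or data transfer naturally take the form of flows on the edges of a network. The Hodge decomposition [1] separates such a flow into a part driven by node potentials and a part that circulates. To describe the circulating part concisely, Hoppe and Schaub [2] proposed to select a few simple cycles, regard them as the 2-cells of a cell complex, and approximate the data by flows around these cells. Their main theorem states that the associated decision problem, called DCS, is NP-hard.

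Their proof, however, is fairly involved. For a 1-in-3-SAT formula with $l$ variables and $c$ clauses, it uses $l$ cells, $2l+1$ flows, and variable and clause gadgets with paths of length up to $(2l+2c+3)^7$. It then has to force the cells to encode a truth assignment and to bound the effect of the projection on their coefficients.

We avoid these steps by allowing just one cell, so that the task becomes finding a long cycle. This note contributes:

- A proof that DCS is NP-hard by a reduction of linear size with a single gadget. The only hardness result it uses is Karp's theorem on Hamiltonian Cycle [3].
- An extension to every fixed number of cells, with a single flow on a planar bipartite graph of maximum degree six.

### 1.1 Related work

**Cell inference.** The problem and its NP-hardness are due to Hoppe and Schaub [2, Theorem 1]. Spreuer, Hoppe, and Schaub [4] develop a faster heuristic and refer to [2] for hardness. We are not aware of another published proof.

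**Decomposing circulations.** The closest arguments we know concern other problems on flows. Borgwardt et al. [5] consider the all-ones flow on a digraph with in- and out-degree two. They show that it is a sign-compatible sum of two cycle flows exactly when the digraph splits into two directed Hamiltonian cycles, and they invoke the NP-completeness of this decomposition problem. We also use an all-ones flow, but approximate it by one cycle, so ordinary Hamiltonicity suffices.

**Reductions from Hamiltonian Cycle.** Replacing an undirected edge by two opposite arcs is a textbook device. Homs-Dones et al. [6, Appendix E] use it, with unit weights and three extra nodes, to show that minimizing the circularity of a flow network is NP-hard. It is also standard to choose constant weights so that the best cycle is a longest one; see, e.g., Adriaens et al. [7]. Our contribution is the observation that these devices suffice for cell selection.

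### 1.2 Outline

Sections 2 and 3 fix the notation and state the problem. Section 4 presents the results and the idea behind them, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 Background and Preliminaries

We use the setting of [2].

**Cell complexes.** Let $\mathcal G$ be a simple graph with $E$ edges, each with a reference orientation. A *2-cell* is given by a simple cycle of $\mathcal G$, called its boundary. The boundary need not follow the reference orientations. A *cell complex* $\mathscr C$ on $\mathcal G$ consists of the nodes and edges of $\mathcal G$ together with a set $\mathscr C_2$ of 2-cells.

**Boundary maps.** Let $\mathbf B_1$ be the signed node-to-edge incidence matrix of $\mathcal G$. The matrix $\mathbf B_2$ has one column in $\{0,\pm1\}^E$ for each 2-cell. An entry is $+1$ or $-1$ if the boundary traverses that edge along or against its orientation, respectively, and it is $0$ otherwise. Since boundaries are closed, $\mathbf B_1\mathbf B_2=0$.

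**Harmonic flows.** A flow $\mathbf f\in\mathbb R^E$ is *gradient-free* if $\mathbf B_1\mathbf f=0$, that is, if inflow equals outflow at every node. Its *harmonic part* $\operatorname{harm}_{\mathscr C}(\mathbf f)$ is its orthogonal projection onto the kernel of the Hodge Laplacian,

$$
\ker\left(\mathbf B_1^\top\mathbf B_1+\mathbf B_2\mathbf B_2^\top\right)=\ker\mathbf B_1\cap\ker\mathbf B_2^\top .
$$

This space is the orthogonal complement of $\operatorname{Im}\mathbf B_2$ inside $\ker\mathbf B_1$. Hence every gradient-free $\mathbf f$ satisfies

$$
\|\operatorname{harm}_{\mathscr C}(\mathbf f)\|_2=\min_{\boldsymbol\xi}\|\mathbf f-\mathbf B_2\boldsymbol\xi\|_2, \tag{1}
$$

where $\mathbf B_2\boldsymbol\xi=0$ if there are no 2-cells.

## 3 Problem Formulation

For flows $\mathbf F=[\mathbf f_1,\dots,\mathbf f_s]$ on $\mathcal G$, the loss of a complex is

$$
\operatorname{loss}(\mathscr C,\mathbf F)=\Big(\sum_{i=1}^s\|\operatorname{harm}_{\mathscr C}(\mathbf f_i)\|_2^2\Big)^{1/2}.
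$$

The decision problem of [2] is the following.

> **DCS**$(\mathcal G,\mathbf F,n,\varepsilon)$: Is there a cell complex $\mathscr C$ on $\mathcal G$ with $|\mathscr C_2|\le n$ and $\operatorname{loss}(\mathscr C,\mathbf F)<\varepsilon$?

As in [2], the flows are gradient-free. All numbers in the input are rational.

## 4 Theoretical Considerations

### 4.1 NP-Hardness of Cell Selection

**Theorem 1.** *DCS is NP-hard. This holds even if $n=1$ and $\mathbf F$ is a single gradient-free flow with value $1$ on every edge.*

The idea of the proof, given in full in Appendix A, is to replace each edge $\{u,v\}$ of a graph $H$ by a directed 4-cycle

$$
u\to w_{uv}\to v\to w_{vu}\to u
$$

carrying one unit of flow. Two observations then apply:

1. Every edge that the selected cell misses contributes $1$ to the squared loss, and a cell that follows the flow incurs no other error.
2. Every second node of a cycle belongs to $H$, so a cell has at most twice as many edges as $H$ has nodes. Reaching this bound amounts to tracing a Hamiltonian cycle of $H$.

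### 4.2 Restricted instances

The construction preserves planarity and bounded degree. Additional cells can be used up on separate cycles, which gives the following.

**Corollary 2.** *For every fixed $n\ge1$, DCS is NP-hard on planar bipartite graphs of maximum degree six, with a single gradient-free flow of value $1$ on every edge.*

## 5 Conclusion

Cell selection is NP-hard because choosing one cell already includes the search for a Hamiltonian cycle. This has a consequence for the greedy algorithm of [2], which adds one cell at a time from a heuristically chosen list of candidates. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time search can guarantee that this list contains an optimal cell, even in the first iteration.

## Appendix A: NP-Hardness Proof

*Proof of Theorem 1.* Deciding whether a simple undirected graph $H$ has a Hamiltonian cycle, i.e., a simple cycle through all its nodes, is NP-complete [3]. Let $H$ have $k$ nodes and $m$ edges. We may assume $m\ge k\ge3$, since otherwise there is no such cycle.

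**Construction.** Obtain $\mathcal G$ from $H$ by replacing each edge $\{u,v\}$ with two new nodes $w_{uv},w_{vu}$ and the four oriented edges

$$
u\to w_{uv}\to v\to w_{vu}\to u .
$$

Then $\mathcal G$ is a simple graph with $E=4m$ edges. Let $\mathbf f$ have value $1$ on every edge. As a sum of flows around directed 4-cycles, $\mathbf f$ is gradient-free. Set $n=1$ and choose a rational $\varepsilon>0$ with

$$
E-2k<\varepsilon^2\le E-2k+1. \tag{2}
$$

The admissible values of $\varepsilon$ form a half-open subinterval of $(0,\sqrt E]$ of length at least $1/(2\sqrt E)\ge 1/E$. We therefore find one by trying $\varepsilon=j/E$ for $j=1,\dots,E^2$, and the construction takes polynomial time.

**A Hamiltonian cycle gives a solution.** Let $v_1,\dots,v_k$ be a Hamiltonian cycle of $H$. Select the cell with boundary

$$
v_1\to w_{v_1v_2}\to v_2\to\cdots\to v_k\to w_{v_kv_1}\to v_1 .
$$

Its column $\mathbf b$ in $\mathbf B_2$ is $1$ on these $2k$ edges and $0$ elsewhere. By (1) and (2),

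$$
\operatorname{loss}(\mathscr C,\mathbf f)^2\le\|\mathbf f-\mathbf b\|_2^2=E-2k<\varepsilon^2 .
$$

**A solution gives a Hamiltonian cycle.** Let $\mathscr C$ have at most one 2-cell and loss below $\varepsilon$. Let $\ell$ be the number of edges on the boundary of this cell, with $\ell=0$ if there is none. For every $\boldsymbol\xi$, the vector $\mathbf f-\mathbf B_2\boldsymbol\xi$ equals $1$ on the other $E-\ell$ edges. By (1) and (2),

$$
E-\ell\le\operatorname{loss}(\mathscr C,\mathbf f)^2<E-2k+1, \tag{3}
$$

so $\ell\ge2k$. The boundary is a simple cycle that alternates between nodes of $H$ and new nodes. It therefore visits $\ell/2\ge k$ distinct nodes of $H$, which means that it visits each of them exactly once. Any two successive nodes of $H$ on the boundary are the two neighbors of a new node, so they are adjacent in $H$. Since $k\ge3$, omitting the new nodes leaves a Hamiltonian cycle of $H$.

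Thus DCS$(\mathcal G,\mathbf f,1,\varepsilon)$ holds if and only if $H$ has a Hamiltonian cycle. ∎

*Proof of Corollary 2.* Hamiltonian Cycle remains NP-complete on planar graphs in which every node has degree three [8]. For such an $H$, the graph $\mathcal G$ above is bipartite and has maximum degree six. It is also planar, since it arises from $H$ by doubling and then subdividing every edge.

Keep the numbers $E$ and $\varepsilon$ as above. Add $n-1$ new components, each a directed cycle of the even length $E$ carrying unit flow. The resulting instance has all the stated properties.

If $H$ has a Hamiltonian cycle, select the cell constructed above and the $n-1$ new cycles. The squared loss is again at most $E-2k<\varepsilon^2$.

Conversely, a solution must select every new cycle, since omitting one contributes $E>\varepsilon^2$ to the squared loss. At most one cell remains for $\mathcal G$. Counting the edges of $\mathcal G$ outside its boundary gives (3), and hence a Hamiltonian cycle of $H$ as before. ∎
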